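\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\cone}{cone}
\newcommand{\R}{\mathbb{R}}


\begin{document}

\title{Polytopes with few vertices and flag polytopes can be far from weakly vertex-decomposable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Loera and Klee found simplicial $d$-polytopes with $2d+2$ vertices that are not weakly vertex-decomposable. H\"ahnle, Klee and Pilaud showed that they are not weakly $k$-decomposable for $k$ up to about $\sqrt{2d}$. For all $d\ge 36k+14$ we give an explicit simplicial $d$-polytope that is not weakly $k$-decomposable and has $d+4$ vertices, the smallest number possible. For a second family with $d+4$ vertices, the least $k$ admitting a weak $k$-decomposition is $(1/2+o(1))d$. We also construct flag $d$-polytopes that are not weakly $k$-decomposable for all $d\ge 2k+8$, and, when $k=0$, for all $d\ge4$.
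\end{abstract}

\section{Introduction}

The diameter of a polytope limits how fast the simplex method can be in the worst case. In its polar form, the Hirsch conjecture predicted that the facet-ridge graph of a simplicial $d$-polytope with $n$ vertices has diameter at most $n-d$. Santos \cite{Santos} disproved it. The bound does hold for two natural classes: polytopes with $n\le d+5$, by Klee and Walkup \cite{KW}, and flag polytopes, by Adiprasito and Benedetti \cite{AB}.

Provan and Billera \cite{PB} proposed to bound diameters by dismantling a complex through deletions of faces of dimension at most $k$. This led to $k$-decomposability and weak $k$-decomposability, the case $k=0$ being (weak) vertex-decomposability. De Loera and Klee \cite{DK} gave the first simplicial polytopes that are not weakly vertex-decomposable. These are polar to transportation polytopes and have $2d+2$ vertices, where $d\ge5$ (and $d\ge4$ in the journal version). H\"ahnle, Klee and Pilaud \cite{HKP} proved that they are not weakly $k$-decomposable when $\lfloor d/2\rfloor\ge (k+3)^2/4$. In the other direction, Klee and Kleinschmidt \cite{KK} showed that all simplicial $d$-polytopes with at most $d+3$ vertices are vertex-decomposable. Even for this stronger property, the polytopal counterexamples that we know from the literature have $n-d\ge6$, although non-polytopal spheres reach $n-d=5$; see \cite{Lutz}. We know of no earlier counterexample among flag polytopes.

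This paper shows that weak $k$-decomposability fails, for $k$ linear in $d$, inside both of the classes above.
\begin{itemize}
\item For $d\ge36k+14$, some simplicial $d$-polytope with $d+4$ vertices is not weakly $k$-decomposable (Theorem~\ref{explicit}). The number of vertices is optimal.
\item There are simplicial $d$-polytopes with $d+4$ vertices for which the least admissible $k$ is $(1/2+o(1))d$ as $d\to\infty$ (Theorem~\ref{half}).
\item For $d\ge2k+8$, some flag $d$-polytope is not weakly $k$-decomposable (Theorem~\ref{flag}). For $k=0$ this holds in the optimal range $d\ge4$ (Theorem~\ref{flag4}).
\end{itemize}
The local obstruction is the one used in \cite{DK} and \cite{HKP}: a face survives although all facets containing it have been deleted. The polytopes, and the arguments that force this obstruction to occur, are different.

Section~\ref{background} collects what we need about decomposability, Gale diagrams and flag complexes. Section~\ref{few} treats polytopes with $d+4$ vertices, and Section~\ref{flagsection} treats flag polytopes.

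\section{Definitions and background}\label{background}

\subsection{Weak $k$-decomposability}

We identify a simplicial polytope with its boundary complex, and a face with its vertex set. A complex is \textbf{pure} if its maximal faces, the \textbf{facets}, have equal dimension. A \textbf{ridge} is a face with one vertex fewer than a facet. The \textbf{deletion} of a face $\tau$ from $\Delta$ is $\Delta-\tau=\{G\in\Delta:\tau\not\subseteq G\}$. Throughout, $k\ge0$ is an integer.

\begin{definition}[{\cite[Definition 4.2.1]{PB}}]
A pure $(d-1)$-dimensional complex $\Delta=\Delta_0$ is \textbf{weakly $k$-decomposable} if there are faces $\tau_i\in\Delta_{i-1}$, $1\le i\le t$, with $1\le|\tau_i|\le k+1$, such that each $\Delta_i=\Delta_{i-1}-\tau_i$ is pure of dimension $d-1$ and $\Delta_t$ has a single facet $F_0$.
\end{definition}

We call the $\tau_i$ \textbf{shedding faces} and keep this notation whenever a weak decomposition is given. A face of $\Delta$ belongs to $\Delta_i$ exactly when it contains none of $\tau_1,\dots,\tau_i$. The definition of $k$-decomposability adds a recursive condition on links, so our negative results apply to it as well. The following facts limit where counterexamples can occur.

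\begin{theorem}[\cite{PB,KK}]\label{positive}
A simplicial $d$-polytope with $n$ vertices is vertex-decomposable if $d\le3$ or $n\le d+3$.
\end{theorem}

Two faces $\tau,\tau'$ of a simplicial polytope \textbf{conflict} if there is a ridge $R$ containing neither of them, such that one of the two facets through $R$ contains $\tau$ and the other contains $\tau'$.

\subsection{Gale diagrams}

We write $\cone(B)$ for the set of nonnegative combinations of a family $B$ of vectors in $\R^3$, and call $B$ \textbf{positively spanning} if $\cone(B)=\R^3$.

\begin{theorem}[{\cite[Section 5.4]{Gr}}]\label{gale}
Let $X$ be a family of $n$ vectors in $\R^3$, with repetitions allowed. Suppose that every open linear halfspace contains at least two members of $X$, and that no three or fewer members have a nontrivial nonnegative dependence. Then there is a simplicial $(n-4)$-polytope $\Delta(X)$, with vertices labeled by the members of $X$, in which $\tau$ is a face if and only if $X\setminus\tau$ is positively spanning.
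\end{theorem}

\begin{lemma}\label{triple}
Let $\tau,\tau'$ be faces of $\Delta(X)$, and let $u\in\tau\setminus\tau'$ and $v\in\tau'\setminus\tau$. If a triple $B\subseteq X\setminus(\tau\cup\tau')$ satisfies $-u,-v\in\cone(B)$, then $\tau$ and $\tau'$ conflict.
\end{lemma}

\begin{proof}
Each of $B\cup\{u\}$ and $B\cup\{v\}$ has a nonnegative dependence. Since there is no shorter one, both are positively spanning. Put $R=X\setminus(B\cup\{u,v\})$. Then $R\cup\{u\}\supseteq\tau$ and $R\cup\{v\}\supseteq\tau'$ are facets, and $R$ is the required ridge.
\end{proof}

\subsection{Flag complexes and two existence theorems}

A complex is \textbf{flag} if every clique of its graph is a face. A \textbf{flag polytope} is a simplicial polytope whose boundary is flag. A subcomplex is \textbf{induced} if it contains all faces supported on its vertex set. Our flag examples use the partite lemma of Ne\v{s}et\v{r}il and R\"odl and the neighborly cubical polytopes of Joswig and Ziegler.

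\begin{theorem}[{\cite{NR89}; see also \cite[Lemma A.2]{HK}}]\label{partite}
For every finite $q$-partite graph $G$ and every $c\ge1$, there is a finite $q$-partite graph $H$ with the following property. For every $c$-coloring of the $q$-cliques of $H$, some induced, part-preserving copy of $G$ in $H$ has all its $q$-cliques of one color.
\end{theorem}

\begin{theorem}[\cite{JZ}]\label{cubical}
For every $m\ge4$ there is a $4$-polytope that has the graph of the $m$-cube and $(m-2)2^{m-2}$ facets, each a combinatorial $3$-cube.
\end{theorem}

\section{Examples with $d+4$ vertices}\label{few}

By Theorem~\ref{positive}, the number of vertices in the next two results cannot be lowered.

\begin{theorem}\label{explicit}
For all $k\ge0$ and $d\ge36k+14$, there is a simplicial $d$-polytope with $d+4$ vertices that is not weakly $k$-decomposable.
\end{theorem}

\begin{theorem}\label{half}
For all sufficiently large $d$ there is a simplicial $d$-polytope $P_d$ with $d+4$ vertices such that the least $k$ for which $P_d$ is weakly $k$-decomposable is $(1/2+o(1))d$.
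\end{theorem}

Both rest on the following criterion. It tests only pairs of faces whose union is a face, which is what will let us reach the constant $1/2$.

\begin{lemma}\label{criterion}
Let $\Delta$ be a simplicial $d$-polytope other than a simplex. Suppose that any two incomparable faces $\tau,\tau'$ with $|\tau|,|\tau'|\le k+1$ and $\tau\cup\tau'\in\Delta$ conflict. Then $\Delta$ is not weakly $k$-decomposable.
\end{lemma}

\begin{proof}
Suppose a weak $k$-decomposition exists, and let $\mathcal M_i$ consist of the inclusion-minimal sets among $\tau_1,\dots,\tau_i$. We show by induction that no face of $\Delta$ contains two members of $\mathcal M_i$.

We have $\mathcal M_i\setminus\{\tau_i\}\subseteq\mathcal M_{i-1}$. So if the claim first fails at step $i$, then $\tau\cup\tau_i\in\Delta$ for some $\tau\in\mathcal M_i$ incomparable with $\tau_i$. Let $R$ be a ridge witnessing their conflict. Neither facet through $R$ lies in $\Delta_i$, so purity gives $R\notin\Delta_i$. Thus $R$ contains some $\tau''\in\mathcal M_i$, necessarily different from $\tau$ and $\tau_i$. One of the facets through $R$ now contains both $\tau$ and $\tau''$. These belong to $\mathcal M_{i-1}$, a contradiction.

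Every vertex outside $F_0$ is a member of $\mathcal M_t$. Hence every facet other than $F_0$ shares a ridge with $F_0$. So $\Delta$ has at most $d+1$ facets and is a simplex, contrary to assumption.
\end{proof}

\subsection{An explicit family}

\begin{proof}[Proof of Theorem~\ref{explicit}]
For $j\in\mathbb Z/9$ and a number $\rho$ slightly larger than $1/2$, put
\[
w_j=\Bigl(\cos\frac{2\pi j}{9},\sin\frac{2\pi j}{9}\Bigr),\qquad b_j=\rho\,(w_j+w_{j+3}),
\]
and let $x_j=(w_j,1)$ and $y_j=-(b_j,1)$. The point $b_j$ has norm $\rho$ and lies just beyond the midpoint of the chord $w_jw_{j+3}$. No chord of the nonagon passes through the origin, so we may choose $\rho$ such that no $b_j$ lies on a chord. Also, no $w_j$ lies in the convex hull of the $b_i$. Hence no three or fewer of the $18$ vectors $x_j,y_j$ have a nontrivial nonnegative dependence. We claim that
\begin{enumerate}
\item[(a)] $\cone(x_j,x_{j+3},y_j)$ contains $-x_{j+1}$, $-x_{j+2}$, and $-y_l$ for all $l\ne j$;
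\item[(b)] $\cone(x_{j+1},x_{j+3},y_j)$ contains $-x_{j+5},\dots,-x_{j+9}$.
\end{enumerate}
By symmetry take $j=0$. Note that $\cone(x_i,x_{i'},y_0)$ contains $-x_l$ if $b_0$ is interior to the triangle $w_iw_{i'}w_l$, and contains $-y_l$ if the segments $b_0b_l$ and $w_iw_{i'}$ cross.

For $\rho$ close to $1/2$, the point $b_0$ is interior to the triangles $w_0w_1w_3$ and $w_0w_2w_3$. For $l\neq0$ we have $\langle b_l,w_0+w_3\rangle\le\rho\cos40^\circ<1/2$, so the chord $w_0w_3$ separates $b_0$ from $b_l$ inside the nonagon. This proves (a).

For (b), let $5\le l\le9$. Since $\rho<\cos40^\circ$, the points $b_0$ and $w_l$ are on the same side of $w_1w_3$. Next, $b_0$ lies in the part of the unit disc that is cut off by $w_0w_3$ and contains $w_1$, so $b_0$ and $w_1$ are on the same side of $w_3w_l$. Finally, $\langle b_0,w_3\rangle=\rho/2>\cos80^\circ$. Thus $b_0$ lies in the part that is cut off by $w_1w_5$ and contains $w_3$, so $b_0$ and $w_3$ are on the same side of $w_1w_l$. Hence $b_0$ is interior to $w_1w_3w_l$, which proves (b).

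It follows that for any two of the $18$ vectors, equal or not, the cone of some triple contains both negatives. For $y_i,y_l$, use (a) with $j\ne i,l$. For $y_i,x_l$, use (a) with $j\in\{l-1,l-2\}\setminus\{i\}$. For $x_i,x_l$, use (b), since any two residues modulo $9$ lie among five consecutive ones.

Let $X$ consist of $d+4\ge18(2k+1)$ vectors, obtained by repeating each of the $18$ at least $2k+1$ times. (Repetition is polar to the wedge construction of \cite{KW}.) By (a), the disjoint quadruples $\{x_0,x_1,x_3,y_0\}$ and $\{x_4,x_5,x_7,y_4\}$ are positively spanning, so Theorem~\ref{gale} applies.

Let $\tau,\tau'$ be incomparable faces of $\Delta(X)$ of size at most $k+1$, and choose $u\in\tau\setminus\tau'$ and $v\in\tau'\setminus\tau$. Take a triple whose cone contains $-u$ and $-v$. It includes no copy of $u$ or $v$, as there are no short dependences. The set $\tau\cup\tau'$ has at most $2k$ members besides $u$ and $v$, so each vector of the triple has a copy outside $\tau\cup\tau'$. Lemmas~\ref{triple} and~\ref{criterion} finish the proof.
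\end{proof}

\subsection{A family with threshold $d/2$}

We now take the Gale diagram to be evenly spread over the unit sphere $S^2$. Let $\mu$ be the uniform probability measure on $S^2$.

\begin{lemma}\label{random}
For large $n$ there are $n$-point sets $X_n\subset S^2$, with any three points linearly independent, such that:
\begin{enumerate}
\item[(a)] the uniform probability measures on $X_n$ converge weakly to $\mu$;
\item[(b)] for each $\delta>0$ and all sufficiently large $n$, if $u,v\in X_n$ are distinct and $C\subseteq X_n$ has at least $(1/2+\delta)n$ points, then $-u,-v\in\cone(B)$ for some triple $B\subseteq C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $L=\lceil\log n\rceil$, $M=\lceil n^{3/4}\rceil$ and $\omega=\pi/M$. To linearly independent $u,v\in S^2$ we associate a grid. Take $u-v$ as the polar axis and measure longitude from $-(u+v)$. Then $-u$ and $-v$ have longitude $0$ and distance $s=\|u+v\|/2$ from the axis. For $j\in\mathbb Z/2M$, let $\Lambda_j$ be the lune of longitudes $[j\omega,(j+1)\omega]$. Cut each lune along parallels into $L$ cells of equal area.

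Sample $n+\lceil n^{5/6}\rceil$ independent points from $\mu$. Almost surely any three are linearly independent. Given two of them, each cell of their grid is expected to receive more than $n^{1/5}$ of the others. By Chernoff's inequality with relative error $1/L$ and a union bound, with probability tending to $1$ every cell of every such grid contains at most $(1+o(1))n/(2ML)$ sample points. The expected number of pairs with $s<n^{-2/3}$ is $O(n^{2/3})$, so with probability tending to $1$ there are fewer than $n^{5/6}$ of them. By the law of large numbers we can choose samples that have these properties and converge weakly to $\mu$. Discard $\lceil n^{5/6}\rceil$ points, including one from each pair with $s<n^{-2/3}$. The remaining sets $X_n$ satisfy (a).

For (b), use the grid of $u,v$. For $1\le j<M$, let $\nu_j$ be the point of the equator with longitude $j\omega-\pi/2$. Then
\[
0\le\langle x,\nu_j\rangle\le\omega\quad(x\in\Lambda_{j-1}\cup\Lambda_{j-M}),\qquad
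\langle-u,\nu_j\rangle=\langle-v,\nu_j\rangle=s\sin j\omega.
\]
No lune occurs for two values of $j$, and the values with $\sin j\omega\ge1/L$ account for all but $o(M)$ lunes. The set $C$ meets at least $(1+2\delta-o(1))ML$ cells. So for some $j$ with $\sin j\omega\ge1/L$, it meets at least $L+6$ of the $2L$ cells of $\Lambda_{j-1}\cup\Lambda_{j-M}$. Write $\nu=\nu_j$.

Each of these cells has a side on the great circle in $\nu^\perp$. These sides tile the circle by $2L$ arcs, each of length at least $2/L$. Number them cyclically, so that arcs $i$ and $i+L$ are antipodal. For at least six values of $i$ modulo $L$, the set $C$ meets both cell $i$ and cell $i+L$. Taking every second one of six such values gives $i_1<i_2<i_3<i_1+L$ with consecutive differences at least $2$. Choose $z_1,z_2,z_3\in C$ in the cells $i_1$, $i_3$ and $i_2+L$.

Each $z_i$ is within distance $\omega$ of a point $p_i$ on the corresponding arc. The $p_i$ divide the circle into arcs of length at most $\pi-2/L$, so their convex hull contains the disc of radius $\sin(1/L)$ about $0$. Let bars denote orthogonal projection to $\nu^\perp$. The convex hull of the $\bar z_i$ then contains the disc of radius $\sin(1/L)-\omega\ge1/(2L)$ about $0$.

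Write $0$ as a convex combination of the $\bar z_i$. The same combination of the $z_i$ is a nonnegative multiple of $\nu$, and it is nonzero by linear independence. So $\nu\in\cone(z_1,z_2,z_3)$. For $x\in\{-u,-v\}$, write $\bar x=\sum\lambda_i\bar z_i$ with $\lambda_i\ge0$ and $\sum\lambda_i=2L$. Then $x=\sum\lambda_iz_i+\lambda\nu$, where
\[
\lambda\ge n^{-2/3}/L-2L\omega>0
\]
for large $n$. Thus $B=\{z_1,z_2,z_3\}$ works.
\end{proof}

Two faces of size close to $n/2$ may leave far fewer than $n/2$ points uncovered, so property (b) is not enough by itself. The next lemma covers this case when the union of the faces is a face.

\begin{lemma}\label{density}
Fix $\delta>0$ and let $n$ be sufficiently large. Let $C,D_1,D_2$ be disjoint nonempty subsets of $X_n$ such that $C$ is positively spanning and $|C|+|D_i|\ge(1/2+\delta)n$ for $i=1,2$. Then the cone of some triple in $C$ meets both $-D_1$ and $-D_2$.
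\end{lemma}

\begin{proof}
Suppose there are counterexamples for infinitely many $n$; we suppress their dependence on $n$. Lemma~\ref{random}(b) gives $|C|<(1/2+\delta/2)n$ for large $n$, so $|D_i|>\delta n/2$. Give each point mass $1/n$. Along a subsequence, the resulting measures on $C,D_1,D_2$ converge weakly. By Lemma~\ref{random}(a), the limits have densities $f_0,f_1,f_2$ with respect to $\mu$, and
\begin{equation}\label{mass}
f_0+f_1+f_2\le1,\qquad \int(f_0+f_i)\,d\mu>\frac12\quad(i=1,2).
\end{equation}
Let $A_i$ be the set of Lebesgue density points of $\{f_i>0\}$, which differs from $\{f_i>0\}$ by a null set. Both $A_1$ and $A_2$ have positive measure. Every neighborhood of a point of $A_0$, $A_1$ or $A_2$ meets $C$, $D_1$ or $D_2$, respectively, for all large $n$.

Call a closed convex cone \emph{mixed} if it has nonempty interior and meets both $-A_1$ and $-A_2$. The intersection of such a cone with $S^2$ has positive density at each of its points, so the \emph{interior} of a mixed cone also meets both $-A_1$ and $-A_2$.

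We take limits of cones in the Hausdorff metric, after intersecting with the unit ball. Every sequence of closed convex cones has a convergent subsequence. Each interior point of the limit has a neighborhood contained in all but finitely many terms. Consequently, no limit, as $n\to\infty$, of cones of triples in $C$ is mixed, since otherwise those cones would eventually meet both $-D_1$ and $-D_2$. In particular, the cone of three linearly independent points of $A_0$ is never mixed. Neither is a limit of such cones, because cones converging to a mixed cone are eventually mixed. We draw three conclusions.

\smallskip
\emph{(i) $A_0\cap-A_0=\emptyset$.} Suppose $p,-p\in A_0$. Choose $q_i\in-A_i$ with $p,q_1,q_2$ linearly independent, and let $\bar q_i$ be the projection of $q_i$ to $p^\perp$. Since $-p$ is a density point, we can let points $z_1,z_2\in A_0$ tend to $-p$ with limiting tangent directions $\bar q_1,\bar q_2$. Then $p,z_1,z_2$ are eventually linearly independent, and their cone contains the projections of $z_1,z_2$ to $p^\perp$. A limit of these cones contains $\pm p,\bar q_1,\bar q_2$, and hence $q_1,q_2$. It is mixed, a contradiction.

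\smallskip
\emph{(ii) $A_0$ meets at most one of $-A_1$ and $-A_2$.} Otherwise both intersections have positive measure, as their points are density points. We could then choose three linearly independent points of $A_0$, one of them in $-A_1$ and another in $-A_2$. Their cone would be mixed.

\smallskip
\emph{(iii) If $A_0$ meets $-A_1$, then $\mu(A_2\cap-A_2)=0$.} Let $p\in A_0\cap-A_1$, and choose $p_n\in C$ tending to $p$. Since $-p_n\in\cone(C)$, Carath\'eodory's theorem and general position extend $p_n$ to a positively spanning quadruple in $C$. The cones of its four triples cover $\R^3$, and so do their limits along a subsequence. Three of the limits contain $p$. They are not mixed, so each has empty interior or misses $-A_2$. The fourth limit lies in a closed halfspace. Thus $-A_2$ lies in a closed hemisphere up to a null set, which proves (iii).

\smallskip
If $A_0$ meets $-A_1$, then (i)--(iii) show that $A_0\cup A_2$ meets its negative in a null set. So $\mu(A_0\cup A_2)\le1/2$, contrary to \eqref{mass}. By symmetry, $A_0$ does not meet $-A_2$ either. Therefore $-A_0$ is disjoint from $A_0\cup A_1\cup A_2$, and
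\[
\int(2f_0+f_1+f_2)\,d\mu\le\mu(A_0)+\mu(A_0\cup A_1\cup A_2)\le1.
\]
This again contradicts \eqref{mass}.
\end{proof}

The matching upper bound follows from standard properties of line shellings.

\begin{lemma}\label{upper}
Let $1\le s<d$. If any $s$ vertices of a simplicial $d$-polytope $\Delta$ form a face, then $\Delta$ is weakly $(d-s-1)$-decomposable.
\end{lemma}

\begin{proof}
Fix a vertex $z$. There is a shelling $F_1,F_2,\dots$ of $\Delta$ that ends with the facets containing $z$ and whose reverse is also a shelling \cite[Section 8.2]{Z}. Let $F_1,\dots,F_m$ be the facets avoiding $z$; they generate $\Delta-\{z\}$. The unique minimal face of $F_i$ lying in no earlier facet is
\[
R_i=\{v\in F_i: F_i\setminus\{v\}\text{ lies in an earlier facet}\}.
\]
Hence $\{z\},R_m,\dots,R_2$ are the shedding faces of a weak decomposition. By the same description for the reversed shelling, $F_i\setminus R_i$ lies in no later facet. So for $i\le m$ the set $(F_i\setminus R_i)\cup\{z\}$ is not a face, and $|R_i|\le d-s$.
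\end{proof}

\begin{proof}[Proof of Theorem~\ref{half}]
Let $n=d+4$. For each $\varepsilon>0$ there are finitely many open caps of measure $1/2-\varepsilon$ such that every open hemisphere contains one of them. By Lemma~\ref{random}(a), every open hemisphere therefore contains at least $(1/2-o(1))n$ points of $X_n$, uniformly. So $P_d=\Delta(X_n)$ is defined for large $d$, and any $(1/2-o(1))n$ of its vertices form a face. Lemma~\ref{upper} gives the upper bound.

For the lower bound, fix $\delta>0$ and let $k+1\le(1/2-\delta)n$. Let $\tau,\tau'$ be incomparable faces of size at most $k+1$ whose union is a face. Lemma~\ref{density} applies to $C=X_n\setminus(\tau\cup\tau')$, $D_1=\tau\setminus\tau'$ and $D_2=\tau'\setminus\tau$. By Lemma~\ref{triple} the two faces conflict. By Lemma~\ref{criterion}, $P_d$ is not weakly $k$-decomposable once $d$ is large.
\end{proof}

\section{Examples of flag polytopes}\label{flagsection}

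Two adjacent vertices of a flag polytope never conflict, so Lemma~\ref{criterion} cannot be applied here. We use Ramsey theory and counting instead.

\begin{theorem}\label{flag}
For all $k\ge0$ and $d\ge2k+8$, there is a flag $d$-polytope that is not weakly $k$-decomposable.
\end{theorem}

\begin{theorem}\label{flag4}
For all $d\ge4$, there is a flag $d$-polytope that is not weakly vertex-decomposable.
\end{theorem}

A \textbf{diamond} of a flag complex $K$ is a triple $(\sigma;a,b)$, with $a\ne b$, such that the faces of $K$ properly containing $\sigma$ are exactly $\sigma\cup\{a\}$ and $\sigma\cup\{b\}$. Since $K$ is flag, $a$ and $b$ are not adjacent. A family of diamonds is \textbf{separated} if $\sigma\not\subseteq\sigma'\cup\{a',b'\}$ for any two distinct members $(\sigma;a,b)$ and $(\sigma';a',b')$.

\begin{lemma}\label{embed}
Let $K$ be a flag subcomplex of a simplicial $d$-polytope, and let $\mathcal D$ be a separated family of diamonds of $K$, each with $2\le|\sigma|\le d-2$. Then $K$ is an induced subcomplex of a flag $d$-polytope $\Delta$ such that, for each $(\sigma;a,b)\in\mathcal D$, every facet of $\Delta$ containing $\sigma$ contains $a$ or $b$.
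\end{lemma}

\begin{proof}
We first modify the given polytope near one diamond $(\sigma;a,b)$. Put the origin at the barycenter of $\sigma$, and let $m=d-|\sigma|-1\ge1$. Choose linear functionals $\alpha,\beta$ that are nonnegative on the polytope and define the faces $\sigma\cup\{b\}$ and $\sigma\cup\{a\}$, respectively, with $\alpha(a)=\beta(b)=1$. Let $g_1,\dots,g_m$ be a basis of a complement of $\operatorname{span}\sigma$ in $\ker\alpha\cap\ker\beta$. Define linear functionals $\gamma_i$ by
\[
x\equiv\alpha(x)a+\beta(x)b+\sum_i\gamma_i(x)g_i\pmod{\operatorname{span}\sigma}.
\]
After lengthening the $g_i$, we have $\sum_i|\gamma_i(v)|<\min\{\alpha(v),\beta(v)\}$ for each vertex $v\notin\sigma\cup\{a,b\}$.

Add the points $z_i^{\pm}=\varepsilon(a+b\pm g_i)$, with $\varepsilon>0$ small, and take the convex hull. Every old face not containing $\sigma$ survives, because its defining hyperplane misses the origin. For any signs $s_1,\dots,s_m$, the inequality $\alpha\ge\sum s_i\gamma_i$ holds at all old and new points. It is tight exactly at the $d$ affinely independent points of $\sigma\cup\{b,z_1^{s_1},\dots,z_m^{s_m}\}$. The same holds with $\beta,a$ in place of $\alpha,b$. So the new boundary contains the join $\sigma*O_\sigma$, where $O_\sigma$ is the boundary of the cross-polytope with antipodal pairs $\{a,b\}$ and $\{z_i^+,z_i^-\}$. A small generic perturbation makes the polytope simplicial and keeps all these simplex faces.

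This operation preserves $K$. Since $\mathcal D$ is separated, it also preserves the joins already built for other diamonds. Treating the diamonds in turn, we obtain a simplicial $d$-polytope $Q$ containing
\[
K'=K\cup\bigcup_{\mathcal D}\sigma*O_\sigma.
\]
The link of $\sigma$ in $Q$ is an $m$-sphere containing the $m$-sphere $O_\sigma$, so it equals $O_\sigma$. The complex $K$ is induced in $K'$. Moreover $K'$ is flag: a clique with a new vertex lies in the vertex set of one $\sigma*O_\sigma$ and contains no antipodal pair, while every other clique is a clique of $K$.

Finally, stellarly subdivide all faces of $Q$ outside $K'$, in order of decreasing dimension. The result $\Delta$ is again a simplicial polytope \cite{ES}. Write $\hat G$ for the vertex placed in $G$. The faces of $\Delta$ are the sets $F\cup\{\hat G_1,\dots,\hat G_r\}$, $r\ge0$, with $F\in K'$, $G_i\in Q\setminus K'$ and $F\subset G_1\subset\dots\subset G_r$. Because $K'$ is flag, these conditions can be checked on pairs of vertices. Thus $\Delta$ is flag, and $K'$ is induced in it. Every face of $Q$ containing $\sigma$ lies in $K'$, so the link of $\sigma$ is still $O_\sigma$. Each facet of $O_\sigma$ contains $a$ or $b$.
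\end{proof}

Suppose that such a $\Delta$ has a weak decomposition. For a face $F$, let $\tau(F)$ be the first shedding face contained in $F$, and put $\tau(F)=\emptyset$ if $F\subseteq F_0$. Then
\begin{equation}\label{forbidden}
\text{no }(\sigma;a,b)\in\mathcal D\text{ has both }a\in\tau(\sigma\cup\{a\})\text{ and }b\in\tau(\sigma\cup\{b\}).
\end{equation}
Indeed, just after the later of these two faces is shed, $\sigma$ would still be present, while $\sigma\cup\{a\}$ and $\sigma\cup\{b\}$ would not. No facet of $\Delta$ containing $\sigma$ would remain, contradicting purity.

To violate \eqref{forbidden}, we use the partite construction of Ne\v{s}et\v{r}il and R\"odl \cite{NR89}. We give the details in order to check that the diamonds stay separated. Given a linear order on the vertices, call a diamond \textbf{low} if $a$ and $b$ precede all of $\sigma$, and \textbf{high} if they follow all of $\sigma$. The \textbf{faces of a diamond} are the subsets of $\sigma\cup\{a\}$ and of $\sigma\cup\{b\}$.

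\begin{lemma}\label{ramsey}
For all $q\ge2$ and $c\ge1$ there are a flag complex $K$ of dimension $q+1$, a linear order on its vertices, and a separated family $\mathcal D$ of diamonds with $|\sigma|=q+1$, with the following property. For every $c$-coloring of the $q$-element faces of $K$, there are a low and a high diamond in $\mathcal D$ whose $q$-element faces all have one common color.
\end{lemma}

\begin{proof}
By Ramsey's theorem, choose $N$ so that every $c$-coloring of the $q$-subsets of $[N]$ has a homogeneous $(q+2)$-subset. A \emph{picture} is an $N$-partite graph together with a family of triples $(\sigma;a,b)$, $|\sigma|=q+1$, such that:
\begin{itemize}
\item each set $\sigma\cup\{a,b\}$ induces a complete graph on $q+3$ vertices minus the edge $ab$;
\item each clique with at least $q+1$ vertices lies in exactly one of these sets.
\end{itemize}
The clique complex of a picture with at least one triple has dimension $q+1$, and the triples form a separated family of diamonds in it.

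Let $G_0$ be a disjoint union of such near-complete graphs, two for each $(q+2)$-subset $J\subseteq[N]$. In one of them $a$ and $b$ lie in part $\min J$, and in the other they lie in part $\max J$. In both, $\sigma$ has one vertex in each remaining part indexed by $J$.

List the $q$-subsets of $[N]$ as $I_1,\dots,I_p$. Given a picture $G_{l-1}$, apply Theorem~\ref{partite} to its restriction $G$ to the parts in $I_l$, obtaining $H$. Form $G_l$ by extending each induced, part-preserving copy of $G$ in $H$ to a copy of $G_{l-1}$, with its triples, using new vertices in the other parts each time. These copies are induced in $G_l$. A clique with at least $q+1$ vertices has a vertex outside the parts in $I_l$. That vertex belongs to exactly one of the copies, which also contains all its neighbors. Hence $G_l$ is a picture.

Let $K$ be the clique complex of $G_p$, ordered compatibly with the numbering of the parts. Given a coloring, we pass successively to copies of $G_{p-1},\dots,G_0$, making the $q$-cliques on the parts $I_p,\dots,I_1$ monochromatic in turn. In the final copy of $G_0$, the color of a $q$-clique depends only on its set of parts. A homogeneous $(q+2)$-set $J$ gives the two diamonds.
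\end{proof}

\begin{proof}[Proof of Theorem~\ref{flag}]
Apply Lemma~\ref{ramsey} with $q=k+2$ and $c=2^q$. The faces of $K$ have at most $k+4\le d/2$ vertices, so $K$ is a subcomplex of a cyclic $d$-polytope. Let $\Delta$ be given by Lemma~\ref{embed}, and suppose it has a weak $k$-decomposition. Color each face $E=\{e_1<\dots<e_q\}$ of $K$ by the set $\{i:e_i\in\tau(E)\}$. We obtain a low and a high diamond with a common color $S$.

If $S$ were empty, all vertices of these diamonds would lie in $F_0$. This is impossible, since $a$ and $b$ are not adjacent in $\Delta$. So $S\ne\emptyset$.

Let $F$ be any of the four maximal faces of the two diamonds. Then $|F|=q+2$ and $1\le|\tau(F)|\le q-1$, and $\tau(E)=\tau(F)$ whenever $\tau(F)\subseteq E\subseteq F$. Choosing such a $q$-set $E$ that contains $\min F$, we see that $1\in S$ if and only if $\min F\in\tau(F)$. Likewise, $q\in S$ if and only if $\max F\in\tau(F)$. Applying \eqref{forbidden} to the low and the high diamond gives $1\notin S$ and $q\notin S$.

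Hence $\tau(F)$ lies in a $(q-1)$-subset $E_0$ of $F\setminus\{\min F,\max F\}$. The color of $E_0\cup\{\min F\}$ arises from that of $E_0\cup\{\max F\}$ by adding $1$ to every element. Both colors equal the nonempty set $S$, a contradiction.
\end{proof}

For $k=0$ we can reach dimension four by placing diamonds at random. This adapts the probabilistic proof of the ordering property in \cite{NR78}.

\begin{proof}[Proof of Theorem~\ref{flag4}]
Take the polytope of Theorem~\ref{cubical} with $m$ large. Label its vertices by $\{0,1\}^m$, and consider the $N=2^{m-1}$ vertices of even weight. The four even vertices of a facet are affinely independent. To see this, take an odd vertex $w$ of the facet, and an affine function on the facet that is $1$ at $w$ and $0$ at its three neighbors. The fourth even vertex has a strictly increasing edge path to $w$, so the function is negative there. After a small generic perturbation, the even vertices therefore span a simplicial $4$-polytope having these $(m-2)N/2$ tetrahedra among its facets.

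Let $\Gamma$ be the union of the graphs of these tetrahedra. Its degrees are less than $m^2$. Each edge of $\Gamma$ is a diagonal of a unique $4$-cycle of the cube graph, and this cycle bounds a $2$-face of the cubical polytope. So each edge lies in at most two of the tetrahedra. The vertices of a triangle of $\Gamma$ have pairwise Hamming distance two, hence a common odd neighbor $w$. They give a $3$-cycle in the graph of the vertex figure at $w$, which is a planar graph on $m$ vertices. Thus $\Gamma$ has $O(mN)$ triangles.

Select each tetrahedron independently with probability $p$. In expectation there are $p(m-2)N/2$ selected tetrahedra, $O(p^2mN)$ selected pairs sharing an edge, and $O(p^3mN)$ selected triples containing one side each of a triangle of $\Gamma$. Let $p$ be a small absolute constant, and discard one tetrahedron from each such pair and triple. For some outcome we are left with a family $\mathcal T$ of at least $\gamma mN$ tetrahedra, where $\gamma>0$ is absolute. They are edge-disjoint, and every triangle in the union of their graphs lies in one of them.

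Write each member of $\mathcal T$ as $\sigma\cup\{a,b\}$, choosing the edge $\sigma$ uniformly and independently. Let $K$ be generated by the triangles $\sigma\cup\{a\}$ and $\sigma\cup\{b\}$. By the two properties of $\mathcal T$, every clique of $K$ with at least two vertices lies in one tetrahedron and avoids its edge $ab$. So $K$ is flag, and the triples $(\sigma;a,b)$ form a separated family of diamonds.

For a fixed linear order of the vertices, the diamonds are low independently with probability $1/6$. Which diamonds are low depends on the order only through the acyclic orientation it induces on $\Gamma$. An acyclic orientation is determined by its out-degrees, since two distinct orientations with equal out-degrees differ along a directed cycle. There are thus at most $m^{2N}$ cases. The probability that some order has fewer than two low diamonds is at most
\[
m^{2N}\,(|\mathcal T|+1)\,(5/6)^{|\mathcal T|},
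\]
which is less than $1$ for large $m$. Fix a choice for which every order has at least two low diamonds.

By taking repeated bipyramids, we see that $K$ is a subcomplex of a simplicial $d$-polytope for every $d\ge4$. Let $\Delta$ be given by Lemma~\ref{embed}, and suppose it is weakly vertex-decomposable. Order the vertices of $K$ as they are shed, with those in $F_0$ last. Since $K$ is induced and the diamonds are separated, at most one diamond has $\sigma\subseteq F_0$. So some low diamond has $\sigma\not\subseteq F_0$. Its vertices $a$ and $b$ are both shed before any vertex of $\sigma$, contradicting \eqref{forbidden}.
\end{proof}

All of our examples satisfy the Hirsch bound, by \cite{KW} and \cite{AB}. Our results show that neither of those theorems can be recovered by proving weak $k$-decomposability for a fixed $k$. We have not determined whether $14$ is the smallest possible dimension in Theorem~\ref{explicit}, or whether $k$ can exceed $(1/2+o(1))d$ for other polytopes with $d+4$ vertices or for flag polytopes.

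\end{document}
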